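\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{prob}[thm]{Open Problem}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\newcommand{\cC}{{\rm C}}
\newcommand{\qQ}{{\rm Q}}
\newcommand{\cone}{\overline{\Gamma^{*}_{\mathcal M}}}
\newcommand{\shan}{\Gamma_{\mathcal M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The quantum triangle lies inside the classical Shannon cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropies of the observed variables in a causal structure obey linear inequalities. Classically these are derived from a joint distribution of all nodes, including the hidden ones. Quantum sources admit no such distribution, and it has been unclear which of the classical inequalities survive. We prove a copy lemma that couples the outcomes of two incompatible measurements on a source of the triangle causal structure, while respecting Holevo bounds at both ends of that source. With it we show that the triangle with three independent quantum sources obeys every inequality of the classical Shannon cone of Chaves, Luft and Gross. It also obeys a Zhang--Yeung inequality for each source, and an infinite family of further constraints. These bounds do not follow from no-signalling: one non-signalling box and two classical sources violate one of the Shannon-type inequalities by an unbounded factor. For the information causality scenario with two settings, we show that the classical and the quantum entropy vectors generate the same closed convex cone. Whether this is also true for the triangle is not settled here.
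\end{abstract}

\section{Introduction}

Suppose that three observed variables are correlated. Do they have a common cause, or can causes shared by pairs explain the data? The second possibility is described by the triangle causal structure. Entropic inequalities are attractive tests for it, because they are linear and do not depend on the size of any alphabet or hidden system~\cite{Steudel,FritzChaves,CLG}. If the hidden causes may be quantum, however, each test needs a new justification, since the quantum triangle produces distributions that the classical one cannot~\cite{Fritz}.

Chaves, Luft and Gross~\cite{CLG} computed all the constraints that the Shannon inequalities impose on the classical triangle. There are three classes. The first, a monogamy relation, is known to hold in quantum and more general theories~\cite{HLP,CMG}. The other two are the natural candidates for entropic Bell inequalities in this network. The preprint version of~\cite{CMG} announced that they also hold for quantum sources. However, as recorded in~\cite[Sec.~5.1]{WC}, the method of~\cite{CMG} yields only the monogamy relation. Weilenmann and Colbeck~\cite{WC} recovered the missing inequalities under the assumption that some of the sources are classical. They also searched for violations, both with quantum states and with Popescu--Rohrlich (PR) boxes, and found none.

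The obstacle is that a quantum system does not coexist with the outcome of a measurement on it. The classical proofs, and even more so the non-Shannon refinements of~\cite{WC}, use joint entropies of a source and its children. These are undefined in the quantum case. As pointed out in~\cite{WC}, extending the known non-Shannon inequalities to the von Neumann entropy would therefore not help in the triangle. Moreover, some classical inequalities are now known not to extend~\cite{Fanizza,Sun}.

In this paper we get around the obstacle by replacing the source with the outcome of a second measurement on it, one that is in general incompatible with the measurement actually performed. After fixing notation in Section~\ref{sec:notation}, we state in Section~\ref{sec:copy} a copy lemma which gives the two outcomes a joint distribution with controlled entropies.

Section~\ref{sec:triangle} contains our main result: the entropy cone of the quantum triangle is strictly contained in the Shannon cone of the classical triangle (Theorem~\ref{thm:main}). No choice of quantum states and measurements violates an inequality of~\cite{CLG}. We then show that the search with PR boxes has the opposite answer. A single non-signalling source is enough for an unbounded violation (Theorem~\ref{thm:box}). An inequality derived for classical causal inference thus separates quantum from post-quantum correlations.

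In Section~\ref{sec:ic} we turn to information causality~\cite{IC} with two settings. Among the scenarios studied in~\cite{WC}, this was considered the most promising for detecting quantum correlations with non-Shannon inequalities. We show that its classical and quantum cones are equal (Theorem~\ref{thm:ic}). Section~\ref{sec:conclusion} concludes, and the two longer proofs are given in the appendices.

\section{Entropy cones of classical and quantum causal structures}\label{sec:notation}

\subsection{Entropic cones}

Alphabets are finite, Hilbert spaces are finite dimensional, and logarithms are to base $2$. We use $H$ for the Shannon and von Neumann entropies and $I$ for (conditional) mutual information. The \emph{entropy vector} of a distribution lists the entropies of all subsets of the observed variables.

For a causal structure $C$ with classical or quantum hidden nodes, we write $\cone(C^\cC)$ or $\cone(C^\qQ)$ for the closed convex cone generated by the entropy vectors of the compatible distributions. This is the set cut out by the valid homogeneous linear inequalities. The \emph{Shannon cone} $\shan(C^\cC)\supseteq\cone(C^\cC)$ is obtained by imposing the Shannon inequalities and the conditional independences of $C$ on all nodes, and then eliminating the hidden ones.

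We use one family of non-Shannon inequalities, and apply it only to classical variables.

\begin{prop}[Mat\'u\v{s}~\cite{Matus}]\label{prop:matus}
For random variables $X_1,\dots,X_4$ and every integer $r\geq0$,
\begin{multline*}
r\big[I(X_1:X_2|X_3)+I(X_1:X_2|X_4)+I(X_3:X_4)-I(X_1:X_2)\big]\\
+I(X_1:X_3|X_2)+\tfrac{r(r+1)}2\big[I(X_2:X_3|X_1)+I(X_1:X_2|X_3)\big]\geq0 .
\end{multline*}
\end{prop}
The case $r=1$ is the inequality of Zhang and Yeung~\cite{ZY}.

\subsection{The triangle causal structure}

A model for the quantum triangle $C_3^\qQ$ consists of states $\alpha_{A_YA_Z}$, $\beta_{B_XB_Z}$ and $\gamma_{C_XC_Y}$, and of POVMs $\{E_x\}$ on $B_XC_X$, $\{F_y\}$ on $A_YC_Y$ and $\{G_z\}$ on $A_ZB_Z$. It produces the distribution
\[
P_{XYZ}(x,y,z)=\tr\big[(E_x\otimes F_y\otimes G_z)(\alpha\otimes\beta\otimes\gamma)\big].
\]
Throughout, we take the three states to be pure. This loses nothing, because a purifying system can be handed to a party who ignores it. In $C_3^\cC$ the sources are independent random variables $A$, $B$ and $C$.

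All our inequalities are expressed through the interaction information and three deficits,
\begin{align*}
T&:=I(X:Y)-I(X:Y|Z),\\
D_X&:=H(X)-I(X:Y)-I(X:Z)=H(X|Z)-I(X:Y),
\end{align*}
with $D_Y$ and $D_Z$ defined by symmetry. The quantity $T$ is symmetric in the three variables. The cone $\shan(C_3^\cC)$ is given by the Shannon inequalities for $X,Y,Z$ and the permutations of~\cite{CLG}
\begin{align}
0&\leq D_X,\label{eq:clg1}\\
T&\leq D_X+D_Y,\label{eq:clg2}\\
2T&\leq D_X+D_Y+D_Z.\label{eq:clg3}
\end{align}
Written out, \eqref{eq:clg2} and \eqref{eq:clg3} are
\begin{align*}
3[H(X)+H(Y)+H(Z)]+H(XYZ)&\leq3H(XY)+2H(XZ)+2H(YZ),\\
5[H(X)+H(Y)+H(Z)]+2H(XYZ)&\leq4[H(XY)+H(XZ)+H(YZ)].
\end{align*}

We recall why \eqref{eq:clg1} holds in the quantum case~\cite{CMG}. The variable $X$ coexists with the independent systems $B_Z$ and $C_Y$, so that
\begin{equation}\label{eq:mono}
I(X:Y)\leq I(X:C_Y)\leq I(XB_Z:C_Y)=I(X:C_Y|B_Z)\leq H(X|B_Z)\leq H(X|Z).
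\end{equation}
The second to last step uses that $X$ is classical. The other inequalities are data processing.

\section{A copy lemma for incompatible measurements}\label{sec:copy}

Non-Shannon inequalities are proved by adjoining a suitable copy of a variable to a given distribution~\cite{ZY,DFZ}. We want to adjoin the outcome $W$ of a further POVM $\{N_w\}$ on $C_Y$. Measuring $\{N_w\}$ \emph{instead of} $\{F_y\}$ defines a distribution $P_{XWZ}$, but quantum theory prescribes no joint distribution of $Y$ and $W$.

\begin{lemma}\label{lem:copy}
For every model of $C_3^\qQ$ with pure sources, and every POVM $\{N_w\}$ on $C_Y$, there is a distribution $Q_{XYZW}$ with marginals $Q_{XYZ}=P_{XYZ}$ and $Q_{XWZ}=P_{XWZ}$ such that
\begin{align}
I(X:YW)_Q&\leq I(XB_Z:C_Y),\label{eq:a}\\
I(W:XYZ)_Q&\leq I(W:C_X),\label{eq:b}\\
I(X:YW)_Q+I(W:XYZ)_Q&\leq I(X:C_Y)+I(W:C_X).\label{eq:c}
\end{align}
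\end{lemma}

The terms on the right involve only coexisting systems of the quantum model. The proof is in Appendix~\ref{app:copy}. Its starting point is the Kirkwood--Dirac quasiprobability~\cite{Kirkwood,Dirac}, the expectation of the product $E_xG_zF_yN_w$. This has both required marginals, but it takes complex values. On many independent copies of the model, the quasiprobabilities of the tuples that are typical for both marginals still add up to nearly one. Some joint type must therefore carry a large absolute weight, and this type is our $Q$. The three bounds come from two ways of applying the Cauchy--Schwarz inequality.

Every ensemble can be prepared by measuring a purification of its average state. Taking the sources $A$ and $B$ to be trivial therefore gives the following.

\begin{cor}\label{cor:two}
Let $X$ label an ensemble of states of a system $S$, and let $Y_0$ and $Y_1$ be the outcomes of two alternative POVMs on $S$. Then $P_{XY_0}$ and $P_{XY_1}$ are marginals of a distribution with $I(X:Y_0Y_1)\leq I(X:S)$.
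\end{cor}

A Holevo bound on the total information in two alternative measurements was recently given by Yu, Zhou, Li and Zhang~\cite{Yu}, and we claim no priority for Corollary~\ref{cor:two}. The triangle needs the additional content of Lemma~\ref{lem:copy}. The coupling has to include a third party, whose measurement may be entangled, and it has to control the information at both ends of the source.

The restriction to two measurements is necessary, as a planar qubit example of the kind studied in~\cite{Montina} shows.

\begin{example}\label{ex:three}
Let $X$ be uniform on $\mathbb Z_6$, and encode it in the pure qubit state $\psi_X$ at angle $X\pi/3$ on a great circle of the Bloch sphere. Then $I(X:S)=1$. Joint outcomes for the three measurements $\{\psi_j,\psi_{j+3}\}$ form a set $\Lambda\subset\mathbb Z_6$ that contains one element of each pair $\{j,j+3\}$. In any coupling $X\in\Lambda$, and each of $X\pm1$ lies in $\Lambda$ with probability $3/4$. Put $K(x,\lambda)=3\cdot2^{-|\{x-1,x+1\}\setminus\lambda|}$ if $x\in\lambda$, and $K(x,\lambda)=0$ otherwise. The sum $\sum_xK(x,\lambda)$ is $6$ or $9/4$. Gibbs' inequality then gives
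\[
I(X:\Lambda)\geq\mathbb E\log K(X,\Lambda)=\log3-\tfrac12>1 .
\]
\end{example}

\section{Entropic constraints on the quantum and hybrid triangle}\label{sec:triangle}

\subsection{Quantum triangle scenario}

For a classical source $C$, the Zhang--Yeung inequality for $(X,Y,C,Z)$ reduces to
\[
T\leq I(X:C|Y)+I(Y:C|X)=I(X:C)+I(Y:C)-2I(X:Y).
\]
The last expression has a quantum counterpart, in which each outcome is paired with the opposite half of the source. In this form the inequality remains true, with the same coefficients.

\begin{prop}\label{prop:zy}
Every model of $C_3^\qQ$ with pure sources satisfies
\[
T\leq I(X:C_Y)+I(Y:C_X)-2I(X:Y).
\]
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:copy} with $N_w=\tr_{A_Y}[\alpha_{A_Y}F_w]$. Thus $W$ is the outcome that $Y$ would obtain with an independent copy of the source $A$, as in the cut inflation of~\cite{WSF}. The system $A_Y$ is uncorrelated with $B_XC_XC_Y$, and $C_Y$ is uncorrelated with $A_ZB_Z$. Hence
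\begin{equation}\label{eq:W}
I(X:W)=I(X:Y),\qquad I(W:C_X)=I(Y:C_X),\qquad I(W:Z)=0 .
\end{equation}
We evaluate all classical entropies on $Q$. By the first equality in \eqref{eq:W},
\[
\ell:=I(X:YW)-I(X:Y)=I(X:W|Y)=I(X:Y|W).
\]
The chain rule and \eqref{eq:W} give
\begin{align*}
I(X:Y)\leq I(XZ:W)=I(X:W|Z)&\leq I(X:Y|Z)+I(X:W|YZ)\\
&\leq I(X:Y|Z)+I(XZ:W|Y).
\end{align*}
Since $I(XZ:W|Y)=\ell+I(W:Z|XY)$, this says
\begin{equation}\label{eq:step}
T\leq\ell+I(W:Z|XY).
\end{equation}
Finally, $I(W:Z|XY)\leq I(W:XYZ)-I(W:X)$. Therefore
\[
T\leq I(X:YW)+I(W:XYZ)-2I(X:Y),
\]
and the claim follows from \eqref{eq:c}.
\end{proof}

\begin{thm}\label{thm:main}
Every distribution compatible with $C_3^\qQ$ satisfies
\begin{align}
3T&\leq D_X+D_Y+D_Z,\label{eq:sym}\\
sT&\leq s^2D_X+D_Y\qquad(s=1,2,3,\dots),\label{eq:family}
\end{align}
and all permutations of these. In particular it satisfies \eqref{eq:clg1}--\eqref{eq:clg3}, and
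\[
\cone(C_3^\cC)\subseteq\cone(C_3^\qQ)\subsetneq\shan(C_3^\cC).
\]
\end{thm}

\begin{proof}
By \eqref{eq:mono} we have $I(X:C_Y)+I(X:B_Z)\leq H(X)$, and similarly for $Y$ and $Z$. Adding Proposition~\ref{prop:zy} for the three sources therefore gives
\[
3T\leq H(X)+H(Y)+H(Z)-2\big[I(X:Y)+I(X:Z)+I(Y:Z)\big],
\]
which is \eqref{eq:sym}.

For \eqref{eq:family}, keep $Q$, $W$ and $\ell$ from the previous proof. From \eqref{eq:a}, \eqref{eq:b}, \eqref{eq:W} and \eqref{eq:mono}, the last used for both $X$ and $Y$, we get
\begin{equation}\label{eq:two}
\ell\leq D_X,\qquad I(W:YZ|X)=I(W:XYZ)-I(X:Y)\leq D_Y .
\end{equation}
Apply Proposition~\ref{prop:matus} to $(X_1,X_2,X_3,X_4)=(Y,X,W,Z)$ with $r=s-1$. Its first bracket equals $\ell-T$ and its second equals $2\ell$, so
\[
(s-1)T\leq(s^2-1)\ell+I(W:Y|X).
\]
Adding \eqref{eq:step} gives $sT\leq s^2\ell+I(W:YZ|X)$. Together with \eqref{eq:two}, this proves \eqref{eq:family}.

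The case $s=1$ is \eqref{eq:clg2}. Since the deficits are non-negative, \eqref{eq:sym} implies \eqref{eq:clg3}. To see that the second inclusion is strict, take the vector
\[
\big(H(X),H(Y),H(Z),H(XY),H(XZ),H(YZ),H(XYZ)\big)=(2,3,3,4,4,5,6).
\]
It obeys the Shannon inequalities and has $T=1$, $D_X=0$ and $D_Y=D_Z=1$. It thus lies in $\shan(C_3^\cC)$ and violates \eqref{eq:sym}.
\end{proof}

In~\cite[Sec.~5.2]{WC}, inequality \eqref{eq:clg2} was obtained when the source shared by $X$ and $Y$ is classical, and \eqref{eq:sym} when two sources are classical. Theorem~\ref{thm:main} removes these assumptions. It also determines the quantum cone wherever monogamy is saturated.

\begin{cor}
A vector with $D_X=0$ lies in $\cone(C_3^\qQ)$ if and only if it lies in $\cone(C_3^\cC)$. This happens exactly when it obeys the Shannon inequalities and $T\leq0$.
\end{cor}

\begin{proof}
In the quantum cone, $D_X=0$ and \eqref{eq:family} give $T\leq D_Y/s$ for all $s$, so $T\leq0$. Every vector that obeys the Shannon inequalities and $T\leq0$ lies in $\cone(C_3^\cC)$, by~\cite[Prop.~9]{WC}.
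\end{proof}

\begin{remark}
Theorem~\ref{thm:main} extends to sources on tensor products of separable Hilbert spaces, by truncating the states and using continuity of the observed entropies. It also applies in any network of independent quantum sources and local measurements, with $X$, $Y$ and $Z$ standing for disjoint groups of outcomes, provided that no source reaches all three groups. Indeed, merging the sources shared by each pair of groups produces a triangle. A violation of \eqref{eq:sym} or \eqref{eq:family} therefore certifies a source common to all three groups, even if quantum causes are allowed.
\end{remark}

\subsection{Hybrid triangle with a non-signalling source}\label{sec:box}

Now let $A$ and $B$ be independent classical sources, and replace $C$ by a non-signalling box $P(x,y|b,a)$. This means that the marginal of $x$ does not depend on $a$ and that of $y$ does not depend on $b$. The observed distribution is
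\begin{equation}\label{eq:hybrid}
P_{XYZ}(x,y,z)=\sum_{a,b}P_A(a)P_B(b)P(z|a,b)P(x,y|b,a).
\end{equation}
Monogamy continues to hold~\cite{HLP}, but \eqref{eq:clg2} fails even if it is weakened by an arbitrary factor.

\begin{thm}\label{thm:box}
For every sufficiently large integer $m$ there is a distribution of the form \eqref{eq:hybrid} with
\[
D_X+D_Y=O(\log m)\qquad\text{and}\qquad T\geq\frac m{240}-O(\log m).
\]
\end{thm}

The proof is in Appendix~\ref{app:box}. The sources supply two lists, and the box outputs a random pair from a matching between them. The variable $Z$ describes slightly longer lists, which contain exponentially many equally plausible matchings. Then $Z$ reveals almost as much about each output as the sources do, but hides how the outputs are paired. The longer lists come from a Ruzsa--Szemer\'edi graph~\cite{RS}. Such graphs have recently also been used to study the unconstrained entropy region~\cite{RSentropy}.

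Every bipartite non-signalling box with finite alphabets can be simulated to any accuracy from PR boxes and shared randomness~\cite{FW}. Hence PR boxes shared by just two of the parties suffice for unbounded violations. By Theorem~\ref{thm:main}, the resulting entropy vectors cannot be obtained even with three quantum sources.

\section{Application with post-selection: information causality}\label{sec:ic}

In the information causality scenario~\cite{IC}, Alice holds a database $X=(X_1,\dots,X_k)$ with an arbitrary joint distribution. She shares a resource with Bob, which is independent of $X$, and sends him a classical message $Z$. Bob receives a setting $r\in\{0,1\}$ and produces an output $Y_r$ from $Z$ and his share. After post-selection on $r$, the entropy vector consists of the entropies of all subsets of $\{X_1,\dots,X_k,Z,Y_0\}$ and of $\{X_1,\dots,X_k,Z,Y_1\}$. We call the associated cones $\cone({\rm IC}^\cC)$ and $\cone({\rm IC}^\qQ)$.

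For $k=2$, the Shannon-type constraints were computed in~\cite{CMG}. Many more were derived for classical resources in~\cite[Sec.~3.3]{WC}, using the Zhang--Yeung inequality.

\begin{thm}\label{thm:ic}
For two settings and every $k$, we have $\cone({\rm IC}^\cC)=\cone({\rm IC}^\qQ)$. Both equal the closed convex cone generated by the entropy vectors of the distributions $Q_{XZY_0Y_1}$ with
\begin{equation}\label{eq:ic}
I(X:ZY_0Y_1)\leq H(Z).
\end{equation}
\end{thm}

\begin{proof}
Classical strategies are special quantum strategies. Given a quantum strategy, let $S$ be Bob's share. Since $I(X:S)=0$ and $Z$ is classical,
\[
I(X:ZS)=I(X:Z|S)\leq H(Z).
\]
Apply Corollary~\ref{cor:two} separately for each value of $Z$. This gives a joint distribution with the correct two marginals and with $I(X:Y_0Y_1|Z)\leq I(X:S|Z)$. Adding $I(X:Z)$ yields \eqref{eq:ic}.

It remains to simulate a distribution $Q$ obeying \eqref{eq:ic} classically. We use a soft covering argument in the style of~\cite{Wyner,Cuff}. Write $Y=(Y_0,Y_1)$. By appending to $Z$ an independent bit of arbitrarily small entropy, we may assume that $I(X:ZY)-H(Z)=-2\epsilon<0$. For strings of length $n$, with $Q$ extended as a product, put
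\[
g(x,z,y)=\frac{Q(z,y|x)}{Q(y|z)}.
\]
Let $\tilde g$ equal $g$ where $g\leq2^{-n\epsilon}$, and $0$ elsewhere. Under $Q$ the mean of $\log g$ is $-2n\epsilon$. So $\eta:=Q(g>2^{-n\epsilon})\to0$ by the law of large numbers.

The shared randomness is a table $\Lambda$ with independent entries $\Lambda_z\sim Q(\cdot|z)$, one for each string $z$. Let $\Sigma=\sum_z\tilde g(X,z,\Lambda_z)$. Given $X$, this is a sum of independent terms in $[0,2^{-n\epsilon}]$ whose total mean is at most $1$. Its conditional variance is thus at most $2^{-n\epsilon}$. Moreover $\mathbb E\Sigma=1-\eta$, and therefore $\mathbb E|\Sigma-1|\leq\eta+2^{-n\epsilon/2}$.

Alice sends $z$ with probability $\tilde g(X,z,\Lambda_z)/\Sigma$, or a fixed message if $\Sigma=0$. Bob outputs the component of $\Lambda_Z$ selected by his setting. The expectation of $g(x,z,\Lambda_z)\one[\Lambda_z=y]$ is $Q(z,y|x)$. Hence the $\ell_1$ distance between the law of $(X,Z,\Lambda_Z)$ and $Q$ is at most
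\[
\mathbb E\sum_z\big|P(z|X,\Lambda)-g(X,z,\Lambda_z)\big|\leq\mathbb E|\Sigma-1|+\eta\to0 .
\]
By continuity of entropy, the entropy vector of this classical strategy, divided by $n$, converges to that of a single copy of $Q$.
\end{proof}

Thus every homogeneous linear inequality for these entropies that holds classically also holds with entanglement, however it was derived. Discarding $Y_1$ shows that the two cones also agree for the five-node structure $\hat{\rm IC}$, in which $k=2$ and Bob has no setting. This case was left open in~\cite[App.~C]{WC}. By Example~\ref{ex:three}, our proof does not extend to three settings. A classical coupling of Bob's alternative outcomes, constructed differently, is used in~\cite{PW} to show that certain post-quantum boxes respect information causality.

\section{Conclusions}\label{sec:conclusion}

The lack of a joint state for a quantum source and its children is a smaller obstacle than it appeared to be. One additional measurement can be adjoined to the observed variables, and its outcome can replace the source in both Shannon and non-Shannon arguments. This establishes the whole classical Shannon cone as an outer bound for the quantum triangle, a bound that non-signalling boxes violate. It also shows that no homogeneous linear entropic inequality detects entanglement in information causality with two settings.

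We have not decided whether $\cone(C_3^\cC)=\cone(C_3^\qQ)$; compare~\cite[Open Problem~10]{WC}. Theorem~\ref{thm:main} shows that a separating linear inequality cannot be of Shannon type. It also suggests where to look. Classically, \eqref{eq:family} holds for $s\geq2$ with $s(s-1)/2$ in place of $s^2$~\cite[Prop.~4]{WC}.

\begin{prob}
Does the quantum triangle satisfy $sT\leq\frac{s(s-1)}2D_X+D_Y$ for all $s\geq2$? The first case is $2T\leq D_X+D_Y$.
\end{prob}

\appendix

\section{Proof of Lemma~\ref{lem:copy}}\label{app:copy}

In this appendix $A$, $B$ and $C$ stand for the systems $A_Y$, $B_Z$ and $C_Y$. Values of $x$ and $w$ with probability zero are omitted. Define
\[
\omega_x=\tr_{B_XC_X}[E_x(\beta\otimes\gamma)],\qquad\mu(x)=\tr\omega_x,\qquad\sigma=\gamma_{C},\qquad\nu(w)=\tr\sigma N_w .
\]
The operator $\omega_x$ acts on $BC$, and superscripts denote its marginals. The completely positive maps $\mathcal G_z(\xi)=\tr_{A_ZB}[G_z(\alpha\otimes\xi)]$ from $B$ to $A$ satisfy
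\begin{equation}\label{eq:G}
\sum_z\mathcal G_z(\xi)=\tr(\xi)\,\alpha_A .
\end{equation}
Suppressing identity operators and maps, we have
\[
P_{XYZ}(x,y,z)=\tr[\mathcal G_z(\omega_x)F_y],\qquad P_{XWZ}(x,w,z)=\tr[\mathcal G_z(\omega_x)N_w].
\]
We also use the POVM $\bar F_y=\tr_A[\alpha_AF_y]$ on $C$. Put $e_0=H(C)$ and $e_S=H(S|X)$ for $S\in\{B,C,BC\}$. The three quantum informations in the lemma are
\[
\chi=I(X:C)=e_0-e_C,\qquad\chi'=I(XB:C)=e_0+e_B-e_{BC},\qquad\chi_W=I(W:C_X).
\]

Fix $\epsilon>0$ and take $n$ independent copies of the model. From now on $x,y,z,w$ are strings, and the operators, maps and probabilities above are the corresponding products. The constants $e_0,e_S,\chi,\chi',\chi_W$ keep their single-copy values. Limits refer to $n\to\infty$. We write $f\lesssim g$ if $f\leq2^{cn\epsilon}g$ for all large $n$, where $c$ is an absolute constant.

\paragraph{Step 1: truncating the states.}
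Let $\Pi$ be the spectral projector of $\sigma$ for the eigenvalues between $2^{-n(e_0+\epsilon)}$ and $2^{-n(e_0-\epsilon)}$. Define $\Pi_x^S$ in the same way from $\omega_x^S/\mu(x)$ and $e_S$. By the law of large numbers, $\tr\sigma\Pi\to1$ and $\sum_x\tr\omega_x\Pi_x^S\to1$. Set
\[
\tilde\omega_x=K_x\omega_xK_x^\dagger,\qquad K_x=(\Pi_x^B\otimes\Pi\,\Pi_x^C)\,\Pi_x^{BC}.
\]
The gentle measurement lemma~\cite{Winter}, applied once for each projector, gives
\begin{equation}\label{eq:gentle}
\sum_x\|\tilde\omega_x-\omega_x\|_1\to0 .
\end{equation}
Since $\Pi_x^{BC}\omega_x\Pi_x^{BC}\leq\omega_x$, we have $\tilde\omega_x^C\leq\Pi\,\Pi_x^C\omega_x^C\Pi_x^C\,\Pi$. Using $\Pi\leq2^{n(e_0+\epsilon)}\sigma$ and $\Pi\sigma\Pi\leq\sigma$, it follows that
\begin{equation}\label{eq:omegaC}
\tilde\omega_x^C\lesssim2^{n\chi}\mu(x)\,\sigma,\qquad\sum_x\tilde\omega_x^C\leq\sigma .
\end{equation}
Furthermore,
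\begin{equation}\label{eq:omegaBC}
\tilde\omega_x\leq\mu(x)2^{-n(e_{BC}-\epsilon)}\,\Pi_x^B\otimes\one\leq\kappa\,\omega_x^B\otimes\one,\qquad\kappa:=2^{n(e_B-e_{BC}+2\epsilon)} .
\end{equation}

\paragraph{Step 2: truncating the additional measurement.}
Let $\lambda_w=2^{n(\chi_W+2\epsilon)}\nu(w)$. Split
\[
\Pi N_w\Pi=\tilde N_w+R_w
\]
spectrally, where $\tilde N_w$ collects the eigenvalues at most $\lambda_w$ and $R_w$ the larger ones. Then
\begin{equation}\label{eq:N}
\sum_w\tilde N_w\leq\Pi,\qquad\tr\sigma\tilde N_w^2\leq\lambda_w\nu(w)\lesssim2^{n\chi_W}\nu(w)^2 .
\end{equation}
We claim that
\begin{equation}\label{eq:R}
\sum_w\tr\sigma R_w\to0 .
\end{equation}
Put $e=e_0-\chi_W$. Because $\gamma$ is pure, $e=H(C_X|W)$, and the product state $\tau_w=\sigma^{1/2}N_w\sigma^{1/2}/\nu(w)$ has the same non-zero spectrum as the state of $C_X$ given $w$.

The rank of $R_w$ is at most $\tr(\Pi N_w)/\lambda_w\leq2^{n(e-\epsilon)}$. Also $\sigma^{1/2}R_w\sigma^{1/2}\leq\nu(w)\Pi\tau_w\Pi$. Hence $\tr\sigma R_w/\nu(w)$ is at most the sum of the $\lfloor2^{n(e-\epsilon)}\rfloor$ largest eigenvalues of $\tau_w$. Eigenvalues not exceeding $2^{-n(e-\epsilon/2)}$ contribute at most $2^{-n\epsilon/2}$ to this sum. The total weight of the larger eigenvalues, averaged over $w$, tends to zero by the law of large numbers. This proves \eqref{eq:R}.

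\paragraph{Step 3: choosing a type.}
Let $\tilde\omega_{xz}=\mathcal G_z(\tilde\omega_x)$, an operator on $AC$, and define
\[
q(x,y,z,w)=\tr[\tilde\omega_{xz}F_y\tilde N_w].
\]
Call $(x,y,z)$ typical if its type, that is, its empirical distribution, is within $\epsilon$ of the single-copy $P_{XYZ}$. Define typicality of $(x,w,z)$ likewise. Let $F_{xz}$ be the sum of the $F_y$ with $(x,y,z)$ typical, and let $\tilde N_{xz}$ be the sum of the $\tilde N_w$ with $(x,w,z)$ typical. Both operators lie between $0$ and $\one$.

By \eqref{eq:gentle} and the law of large numbers, $\sum_{xz}\tr\tilde\omega_{xz}F_{xz}\to1$. The same argument applies to the typical sums of the $N_w$. Since $\tilde\omega_{xz}$ is supported on the range of $\Pi$, we may replace $N_w$ by $\Pi N_w\Pi$ at no cost. Replacing this by $\tilde N_w$ costs at most $\sum_w\tr\sigma R_w$, by \eqref{eq:G} and \eqref{eq:omegaC}. So \eqref{eq:R} gives $\sum_{xz}\tr\tilde\omega_{xz}\tilde N_{xz}\to1$. By Cauchy--Schwarz,
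\[
\Big|\sum_{xz}\tr\big[\tilde\omega_{xz}F_{xz}(\one-\tilde N_{xz})\big]\Big|^2\leq\sum_{xz}\tr\big[\tilde\omega_{xz}(\one-\tilde N_{xz})\big]\to0 .
\]
Consequently, the sum of $q$ over the tuples for which both triples are typical tends to $1$.

All our constructions commute with permutations of the $n$ copies, so $q$ depends only on the joint type of its arguments. There are polynomially many types, and a type $Q$ has at most $2^{nH(Q)}$ tuples. For large $n$ there is therefore a type $Q$ whose two marginals are within $\epsilon$ of $P_{XYZ}$ and $P_{XWZ}$, and on which
\begin{equation}\label{eq:q}
|q|\gtrsim2^{-nh},\qquad h:=H(XYZW)_Q .
\end{equation}
Fix a tuple of this type. All remaining entropies of $X,Y,Z,W$ refer to $Q$.

We use the following counting rule. Let $f(s,t)\geq0$ be a function of two groups of strings that is invariant under simultaneous permutations of the positions. At a tuple of type $Q$,
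\begin{equation}\label{eq:count}
f(s,t)\lesssim2^{-nH(S|T)}\sum_{s'}f(s',t),
\end{equation}
where here $S$ and $T$ denote the corresponding groups of variables. This holds because, up to a polynomial factor, $2^{nH(S|T)}$ choices of $s'$ have the same joint type with $t$~\cite{CK}. In particular, $\mu(x)\lesssim2^{-nH(X)}$ and $\nu(w)\lesssim2^{-nH(W)}$.

\paragraph{Step 4: the bounds \eqref{eq:b} and \eqref{eq:c}.}
Write $q=\tr[(\tilde\omega_{xz}^{1/2}F_y^{1/2})(F_y^{1/2}\tilde N_w\tilde\omega_{xz}^{1/2})]$. Cauchy--Schwarz gives $|q|^2\leq pr$, where
\[
p(x,y,z)=\tr[\tilde\omega_{xz}F_y],\qquad r(x,y,z,w)=\tr[\tilde\omega_{xz}\tilde N_wF_y\tilde N_w].
\]
Since $\sum p\leq1$, rule \eqref{eq:count} gives $p\lesssim2^{-nH(XYZ)}$. By \eqref{eq:q},
\begin{equation}\label{eq:r}
r\gtrsim2^{n(H(XYZ)-2h)} .
\end{equation}
On the other hand, \eqref{eq:G} gives $\sum_zr=\tr[\tilde\omega_x^C\tilde N_w\bar F_y\tilde N_w]$. We estimate this in two ways.

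First, \eqref{eq:omegaC} and \eqref{eq:N} imply
\[
\sum_{xyz}r\leq\tr\sigma\tilde N_w^2\lesssim2^{n(\chi_W-2H(W))}.
\]
By \eqref{eq:count}, $r\lesssim2^{n(\chi_W-H(W)-h)}$. Comparison with \eqref{eq:r} gives
\begin{equation}\label{eq:bfinal}
I(W:XYZ)\leq\chi_W+O(\epsilon).
\end{equation}

Second, \eqref{eq:omegaC} gives $\sum_zr\lesssim2^{n(\chi-H(X))}r'$, where $r'(y,w)=\tr[\sigma\tilde N_w\bar F_y\tilde N_w]$. We have $\sum_yr'=\tr\sigma\tilde N_w^2$. Applying \eqref{eq:count} to both $r$ and $r'$,
\[
r\lesssim2^{n(\chi+\chi_W-H(X)-2H(W)-H(Y|W)-H(Z|XYW))}.
\]
Comparison with \eqref{eq:r} now gives
\begin{equation}\label{eq:cfinal}
I(X:YW)+I(W:XYZ)\leq\chi+\chi_W+O(\epsilon).
\end{equation}

\paragraph{Step 5: the bound \eqref{eq:a}.}
Let $\alpha_{xz}=\mathcal G_z(\omega_x^B)$. This operator on $A$ satisfies $\sum_z\alpha_{xz}=\mu(x)\alpha_A$. By \eqref{eq:omegaBC} and complete positivity, $\tilde\omega_{xz}\leq\kappa\,\alpha_{xz}\otimes\one$. With inverses taken on the support, put
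\[
\Omega=\alpha_{xz}^{-1/2}\tilde\omega_{xz}\alpha_{xz}^{-1/2},\qquad\hat F=\alpha_{xz}^{1/2}F_y\alpha_{xz}^{1/2}.
\]
Then $0\leq\Omega\leq\kappa\one$. Since $\alpha_{xz}$ and $\tilde N_w$ act on different systems,
\[
q=\tr[\Omega\hat F\tilde N_w]=\tr[(\tilde N_w^{1/2}\Omega\hat F^{1/2})(\hat F^{1/2}\tilde N_w^{1/2})].
\]
Hence $|q|^2\leq uv$, with $u=\tr[\tilde N_w\Omega\hat F\Omega]$ and $v=\tr[\hat F\tilde N_w]$.

For the first factor, $\sum_{yw}u\leq\tr[\alpha_{xz}\Omega^2]\leq\kappa\tr\tilde\omega_{xz}$. The sum of $u$ over all four strings is thus at most $\kappa$, and $u\lesssim\kappa2^{-nh}$.

For the second factor,
\[
\sum_zv=\mu(x)\tr[\bar F_y\tilde N_w],\qquad\sum_{yw}\tr[\bar F_y\tilde N_w]\leq\tr\Pi\lesssim2^{ne_0}.
\]
Two applications of \eqref{eq:count} give $v\lesssim2^{n(e_0-H(X)-H(YW)-H(Z|XYW))}$. Multiplying the two estimates and using \eqref{eq:q}, we obtain
\begin{equation}\label{eq:afinal}
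I(X:YW)\leq\chi'+O(\epsilon).
\end{equation}

For each $\epsilon>0$ we have found a distribution $Q$ on the single-copy alphabets that satisfies \eqref{eq:bfinal}--\eqref{eq:afinal} and has the required marginals up to $\epsilon$. By compactness these distributions have a limit point as $\epsilon\to0$, and it has all the properties claimed. \qed

\section{Proof of Theorem~\ref{thm:box}}\label{app:box}

Let $m$ be large and choose a prime $p$ with $m<p\leq2m$. Set $n_0=p^{m-1}$, $n=20n_0$ and $k=\lceil3\log^2n\rceil$. Then $k\leq n$ and $\log(pk)=O(\log m)$. A further integer $L$ will be taken large once $m$ is fixed. We write $[n]=\{1,\dots,n\}$.

\paragraph{A graph with many induced matchings.}
The following is a variant of the construction in~\cite{Fischer}. Let $R$ be the bipartite graph with a copy of $\mathbb Z_p^m$ on each side and with edges $(u,u+v)$ for $v\in\{\pm1\}^m$. Every vertex has degree $2^m$. The matchings
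\[
J_{v,c}=\{(u,u+v):u\cdot v=c\},\qquad v\in\{\pm1\}^m,\ c\in\mathbb Z_p,
\]
have $n_0$ edges each and partition the edges of $R$. Each is an induced subgraph. Indeed, suppose $u\cdot v=u'\cdot v$ and $u+v'=u'+v$. Then $v'\cdot v\equiv m\pmod p$. Since $p$ is odd and exceeds $m$, this forces $v'=v$.

\paragraph{The sources and the box.}
The source $B=(x_1,\dots,x_n)$ is a uniformly random list of distinct elements of $[L]$. The source $A=(y_1,\dots,y_n)$ is a list of independent, uniformly random functions $[L]\to[n]$. The matrix $M_{ij}=y_j(x_i)$ then has independent uniform entries. Let $G$ be the bipartite graph of the pairs $(i,j)$ with $M_{ij}=1$. Call a pair \emph{good} if $M_{ij}\leq k$.

Define a permutation $\pi$ of $[n]$ as a function of $M$ as follows. Start with all isolated edges of $G$, meaning those that share no vertex with another edge. Extend them to a maximal matching of good pairs, and complete this to a perfect matching by any fixed rule. The box picks $i$ uniformly and outputs $X=x_i$ and $Y=y_{\pi(i)}$. Each party receives a uniformly random entry of its own list, so the box is non-signalling.

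If the maximal matching misses $s$ rows, then $M$ has an $s\times s$ submatrix with no good pair. The probability that such a submatrix exists with $s\geq n/\log n$ is at most
\[
4^n(1-k/n)^{n^2/\log^2n}\leq4^ne^{-3n}.
\]
Hence the event $Y(X)\leq k$ has probability at least $1-2/\log n$. Under $P_XP_Y$ it has probability $k/n$. Data processing for the relative entropy gives
\begin{equation}\label{eq:Ibox}
I(X:Y)\geq\Big(1-\frac2{\log n}\Big)\log\frac nk-1\geq\log\frac nk-3 .
\end{equation}

\paragraph{The third party.}
We define $Z$ through an auxiliary joint distribution $P^*_{ABZ}$, sampled in three steps.
\begin{enumerate}
\item Draw a graph $G_0$ with the law of $G$. Let $\mathcal E$ be the event that it has at least $n_0$ isolated edges. On $\mathcal E$, remove $n_0$ of them with their endpoints, leaving a graph $G^-$, and let $K$ be the disjoint union of $G^-$ and $R$. Otherwise let $K=G_0$.
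\item Label the left vertices $u$ of $K$ by distinct, uniformly random elements $x_u\in[L]$. Label the right vertices $u'$ by independent functions $y_{u'}:[L]\to[n]$, uniform subject to the condition that $y_{u'}(x_u)=1$ exactly when $(u,u')$ is an edge of $K$. Let $Z$ be the graph $K$ with its labels.
\item On $\mathcal E$, choose one of the matchings $J_{v,c}$ uniformly and independently of everything so far. Call it $J$, and let $K'=G^-\cup J$. Otherwise let $K'=K$. Let $B$ and $A$ list the left and right labels of $K'$, in independent uniformly random orders.
\end{enumerate}

We claim that $\|P^*_{AB}-P_AP_B\|_1\to0$ as $L\to\infty$. The graph $K'$ is an induced subgraph of $K$ and is isomorphic to $G_0$. Hence $(B,M)$ has the same law under both distributions. The rest of $A$ consists of the vectors $(y_1(x),\dots,y_n(x))\in[n]^n$ at the $L-n$ positions $x$ outside $B$. Under $P_AP_B$ these are independent and uniform.

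Under $P^*$, condition on $K$, $K'$, the orders, $B$ and $M$, and on the vectors $c_1,\dots,c_d$ belonging to the $d\leq pn_0$ left vertices outside $K'$. The remaining data are then independent uniform vectors, except that $c_1,\dots,c_d$ are written at uniformly random distinct positions. The likelihood ratio with respect to the uniform law is $n^{nd}$ times the fraction of $d$-tuples of distinct positions that carry $c_1,\dots,c_d$. By the law of large numbers it tends to $1$ in probability. It is non-negative with mean $1$, so it also converges in mean. The number of possible lists $c_1,\dots,c_d$ does not depend on $L$, which proves the claim.

In the actual model the sources are independent. The third party samples $Z$ from $P^*_{Z|AB}$, and sets $Z=(A,B)$ wherever $P^*_{AB}$ vanishes. This is a distribution of the form \eqref{eq:hybrid}. Extend $P^*$ to $X$ and $Y$ by applying the same box. By the claim, the two laws of $(X,Y,Z)$ are arbitrarily close for large $L$.

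\paragraph{The entropies.}
Given $Z$, each of $X$ and $Y$ has at most $n+pn_0\leq pn$ possible values. Together with \eqref{eq:Ibox}, this gives
\begin{equation}\label{eq:Dbox}
D_X,\,D_Y\leq\log(pk)+3=O(\log m).
\end{equation}

The number of isolated edges of $G_0$ is at most $n$ and has mean $n(1-1/n)^{2n-2}\geq ne^{-2}$. Hence $P^*(\mathcal E)\geq e^{-2}-1/20>1/12$. Let $\mathcal F$ be the event that $\mathcal E$ holds and the box selects a left vertex of $J$. Then $P^*(\mathcal F)=P^*(\mathcal E)/20\geq1/240$.

The edges of $J$ are isolated in $K'$. On $\mathcal F$, the box therefore outputs the labels of an edge $(u,u')$ of $J$. Given $\mathcal F$ and $Z$, this edge is uniform over all edges of $R$, because the matchings have equal size and partition the edges. Even when $u'$ is revealed, $X$ is uniform over $2^m$ distinct labels. Thus $H(X|YZ)_{P^*}\geq m/240$.

Recode $X$ by its position in the list of at most $pn$ values allowed by $Z$. Conditional entropy is continuous, uniformly in the size of the conditioning alphabet~\cite{AF}. For large $L$ we therefore have $H(X|YZ)\geq m/240-1$ in the actual model. Since $T=H(X|YZ)-D_X$, the theorem follows from \eqref{eq:Dbox}. \qed

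\end{document}
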